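# Graded Envelopes: Sample Exponents for Gaussian Multi-Index Models with Unknown or Mislabelled Predictor Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Groupwise dimension reduction assumes that the grouping of the predictors is known and correct. We study what such structure is worth when it is not. The setting is a multi-index model with $p$ standard normal predictors, a fixed number of indices, and $n=p^s$ observations, $s>1$. The loadings of the predictors are i.i.d. from any nondegenerate law with exponential tails, and each predictor carries a label that is reported with random errors. We introduce the graded envelope, which defines a critical exponent $s^*$ for every link, loading law and error level. For $s>s^*$, a polynomial-time estimator that knows none of these recovers the central subspace at rate $\sqrt{p/n}$. For $s<s^*$, under a noise condition on the link, no sum of functions of at most $p^c$ observations each is consistent in mean square, for some $c>0$. When loadings are normal within groups, grouping can lower the exponent by an arbitrary amount. Labels that beat guessing by a fixed margin give the whole gain, and for each link and almost all group proportions the whole gain is available with no labels at all.

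**Keywords:** Central subspace; Direct sum envelope; Low-degree lower bound; Multi-index models; Prior information

## 1 Introduction

Regressions with many predictors usually come with some description of the predictors themselves. Take a study that relates a clinical outcome to gene expression. Genes act in pathways, so it is natural to summarize each pathway by a few indices. Pathway membership, however, is read from a database that is partly wrong and sometimes unavailable. The analyst would like to know how many observations the structure saves, how accurate the labels must be, and whether anything is saved when the groups exist but are not known.

Sufficient dimension reduction (SDR; Li, 1991; Cook, 1998) replaces a predictor $X\in\mathbb R^p$ by its projection on the central subspace, the smallest subspace that retains all information about a response $Y$. Naik and Tsai (2005) and Li, Li and Zhu (2010) brought predictor groups into SDR. Guo, Li, Lu and Li (2015) gave a general device for doing so, the direct sum envelope, which enlarges an inverse regression estimate until it respects the grouping. These methods take the grouping as given and $p$ as fixed. Guo et al. left open the case of unknown or inaccurate groups, where they suggested alternating between inferring the structure and using it. They also expected envelopes to extend to other structures.

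In this article we address both questions for standard normal predictors and i.i.d. loadings, at the level of the exponent $s$ in $n=p^s$. Our main object is the *graded envelope*. It assigns to each direction of the index space a level that measures how weakly the direction is known. It is closed under two operations, one coming from the link and one from the loadings. Its level-zero part is what can be learned: a polynomial-time estimator finds this part (Theorem 1), and, for noisy links, low-order estimators gain nothing from the data beyond it (Theorem 2). For groups with normal loadings, the second operation reduces to the direct sum envelope when the labels have fixed accuracy. For almost all group proportions, the same exponent is reached without labels (Theorem 3).

These results are related to several lines of work. First, when the central subspace is uniformly random, the exponent is $\max(1,k^*/2)$, where $k^*$ is the generative leap exponent of the link (Damian et al., 2024; Damian, Lee and Bruna, 2025; see also Diakonikolas et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026). That theory rests on rotation invariance, and its low-degree bounds concern testing. It corresponds to normal loadings without labels in our model. We borrow its use of Hermite tensors and of tensor unfolding (Montanari and Richard, 2014).

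Second, for $n$ proportional to $p$, state evolution describes message passing in index models (Aubin et al., 2018; Barbier et al., 2019; Troiani et al., 2024). Our two operations can be read as order-of-magnitude versions of its two updates, carried to all polynomial sample sizes.

Third, particular kinds of prior information are known to speed up stochastic gradient descent. Jones-McCormick, Jagannath and Sen (2025) treat a weakly correlated start for one index, and Waber et al. (2026) treat a cyclic symmetry. Those results concern specified algorithms.

Finally, our lower bound builds on the cumulant method of Schramm and Wein (2022), the dual certificates of Sohn and Wein (2025), and conditioning on latent variables as in Even, Giraud and Verzelen (2025). What we add is a way to evaluate the cumulants for a general link and a general loading law. To our knowledge, no earlier work determines the exponent with unknown or inaccurate groups.

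Section 2 sets up the model and Section 3 constructs the graded envelope. Sections 4 and 5 give the estimator and the lower bound. Sections 6 and 7 work out special cases and examples, and Section 8 discusses limitations. Proofs are collected in the Appendix.

## 2 Dimension reduction with uncertain structure

We write $P_S$ for the projection on a subspace $S$, $P_U$ for the projection on the column space of a matrix $U$, and $t_+=\max(t,0)$. The integers $d$ and $g$ are fixed, $p\to\infty$, and $n=\lfloor p^s\rfloor$ with $s>1$. Predictor $j$ has a loading $w_j\in\mathbb R^d$, a true label $A_j\in\{1,\dots,g\}$ and a reported label $\xi_j$.

**Assumption 1.** The triples $(w_j,A_j,\xi_j)$ are i.i.d. copies of $(w,A,\xi)$. The law of $(w,A)$ is fixed, with $\pi_a=P(A=a)>0$, $E(ww^\top)=I_d$ and $Ee^{c_0\|w\|}<\infty$ for some $c_0>0$. Independently of $(w,A)$, the report $\xi$ is set to $A$ with probability $\varepsilon$ and is otherwise drawn afresh from $\pi$. Here
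$$\varepsilon=\varepsilon_0\,p^{-\theta/2},\qquad \varepsilon_0\in(0,1],\quad\theta\in[0,\infty].$$

Correct labels have $\theta=0$ and $\varepsilon_0=1$, while $\theta=\infty$ means no labels. The condition $E(ww^\top)=I_d$ is a normalization.

Let $U=p^{-1/2}(w_1,\dots,w_p)^\top$ and $\Gamma=U^\top U$. We observe $\xi_1,\dots,\xi_p$ and $n$ pairs $(X_i,Y_i)$ which, given the loadings and labels, are i.i.d. from
$$X\sim N(0,I_p),\qquad Y\mid X\sim q(\cdot\mid U^\top X).\tag{1}$$
The link $q$ is a fixed Markov kernel from $\mathbb R^d$ to $\mathbb R$.

**Assumption 2.** If $Z\sim N(0,I_d)$ and $Y^\circ\mid Z\sim q(\cdot\mid Z)$, the central subspace of $Y^\circ$ given $Z$ is $\mathbb R^d$.

The central subspace of (1) is then $\mathrm{span}(U)$ whenever $U$ has full rank, and our target is $P_U$.

The leading case is the *normal group model*. Let $\Pi_1,\dots,\Pi_g$ be the projections on nonempty blocks that partition the coordinates of $\mathbb R^d$, and let
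$$w\mid A=a\ \sim\ N(0,\Pi_a/\pi_a).\tag{2}$$
Block $a$ of $U^\top X$ involves only the predictors in group $a$. Thus $\mathrm{span}(U)$ is a groupwise central subspace in the sense of Guo et al. (2015). Other laws of $(w,A)$ describe overlapping groups, signs of effects, discrete loadings, or a fixed fraction of inactive predictors.

## 3 Graded envelope

Define Hermite tensors by $\exp(v^\top x-\|v\|^2/2)=\sum_k\langle H_k(x),v^{\otimes k}\rangle/k!$. For a symmetric tensor $\Theta$, write $\Theta[u_1,\dots,u_k]$ for its contraction with $u_1,\dots,u_k$. The *range* of $\Theta$ is the span of its contractions in all slots but one.

Let $h_1,h_2,\dots$ list the indicators of the half-lines $(-\infty,y]$ with $y$ rational. For $h$ in this list, put $\zeta_{h,k}=E\{h(Y^\circ)H_k(Z)\}$. For $k\ge0$, define the following vectors in $\mathbb R^d$:
$$\zeta_h(u_1,\dots,u_k)=\zeta_{h,k+1}[u_1,\dots,u_k],$$
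$$\mu_a(u_1,\dots,u_k)=E\Big\{w\,1(A=a)\prod_{i=1}^k u_i^\top w\Big\},\qquad \mu=\sum_a\mu_a .$$
For $k=0$, the vectors $\zeta_h$ are the directions of sliced inverse regression. Under (2), $\mu_a(u)=\Pi_au$, which is the operation that generates a direct sum envelope.

**Definition 1.** Two nondecreasing families $(F_t)$ and $(G_t)$, $t\in[0,\infty]$, of subspaces of $\mathbb R^d$ form an *$s$-closed pair* if the following hold for all $h$, $a$ and $k\ge0$, with $t=t_1+\dots+t_k$.

- (C0) $G_{1/2}=\mathbb R^d$.
- (C1) If $u_i\in F_{t_i}$ for all $i$, then $\zeta_h(u_1,\dots,u_k)\in G_{(t+1-s)_+}$.
- (C2) If $u_i\in G_{t_i}$ for all $i$, then $\mu(u_1,\dots,u_k)\in F_t$ and $\mu_a(u_1,\dots,u_k)\in F_{t+\theta}$.

The pair identically equal to $\mathbb R^d$ is $s$-closed, and so is any intersection of $s$-closed pairs.

**Definition 2.** The *graded envelope* at $s$ is the intersection of all $s$-closed pairs. Its subspace $G_0$ is denoted by $G(s)$. The *critical exponent* is
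$$s^*=\inf\{s>1:G(s)=\mathbb R^d\}.$$

Informally, $u\in F_t$ means that we can compute a vector $v$ of bounded length with $U^\top v\approx p^{-t/2}u$. Likewise, $u\in G_t$ means that we can see each $u^\top w_j$ with signal-to-noise ratio $p^{-t}$. Inverse regression turns the first kind of knowledge into the second and gains a factor $n/p$. The law of the loadings turns the second kind into the first, and using the labels costs a factor $\varepsilon^2$. Condition (C0) accounts for what tensor unfolding achieves from a random start.

A finite chain of applications of the rules bounds $s^*$ from above. A single closed pair with $G_0\ne\mathbb R^d$ bounds it from below.

**Lemma 1.** Under Assumptions 1 and 2, let $(F,G)$ be the graded envelope at $s>1$.

(a) $G_t\subseteq F_t$ for all $t$, and $G_0=\mathbb R^d$ if and only if $F_0=\mathbb R^d$. Moreover, $G(s)$ is nondecreasing in $s$, and $s^*<\infty$.

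(b) If $u_i\in F_{t_i}$, $j\ge2$ and $t_1+\dots+t_k+j/2<s$, then the range of $\zeta_{h,j+k}[u_1,\dots,u_k]$ lies in $G_0$.

We call $s>1$ *regular* if $G(\cdot)$ is constant near $s$. By part (a), all but at most $d$ values are regular, including every $s>s^*$.

## 4 Sample-level algorithm

The estimator works with linear spans, so it never needs to know the level of a vector. Its only tuning constant is an integer $K\ge2$.

Split the sample into $K^2+1$ batches of size $\lfloor n/(K^2+1)\rfloor$. For a batch, let $\hat H_{h,k}$ be the average of $h(Y_i)H_k(X_i)$, where $h\in\{h_1,\dots,h_K\}$ and $k\le K$. For a subspace $\mathcal V\subseteq\mathbb R^p$, let $B(\mathcal V)$ be the matrix with columns $\hat H_{h,k+1}[o_1,\dots,o_k]$, $0\le k<K$, where the $o_i$ run over an orthonormal basis of $\mathcal V$. Write $\odot$ for the entrywise product and $\mathbf 1_a\in\mathbb R^p$ for the indicator of $\{j:\xi_j=a\}$.

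**Step 1.** Let $\mathcal V_0$ be the span of $K$ independent $N(0,I_p/p)$ vectors.

**Step 2.** For $r=0,\dots,K-1$, take $K$ fresh batches, indexed by $b$. Let $\mathcal V_{r+1}$ be spanned by $\mathcal V_r$ and the following vectors.

- *Envelope vectors:* $\mathbf 1_a\odot x_1\odot\dots\odot x_k$, where $0\le k\le K$ and $x_b$ is a column of $B(\mathcal V_r)$ computed from batch $b$.
- *Unfolding vectors:* $M_1M_2^\top v$, where $M_b$ is $\hat H_{h,j+1+k}[v_{b1},\dots,v_{bk}]$ from batch $b$, arranged as a $p\times p^j$ matrix. Here $j\ge1$, and $v$ and the $v_{bi}$ run over a basis of $\mathcal V_r$.

**Step 3.** Compute $B(\mathcal V_K)$ from the last batch. Let $\hat P$ project on its left singular vectors with singular value above $\sqrt{p/n}\,\log p$.

The dimension of $\mathcal V_K$ is bounded in terms of $K$ and $g$, so the cost is $O(np^K)$ arithmetic operations.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $s>1$ be regular. There is $K_0$, depending on the model and on $s$, such that for every fixed $K\ge K_0$,
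$$\|(I-P_U)\hat P\|\to0\quad\text{and}\quad\|(I-\hat P)Uu\|\to0\ \text{ for all }u\in G(s),$$
in probability. If $s>s^*$, then $\hat P$ has rank $d$ with probability tending to one, and
$$\|\hat P-P_U\|_F=O_P(\sqrt{p/n}).$$

Above the critical exponent, the estimator therefore also determines the structural dimension.

## 5 Lower bound

We next show that a large class of estimators cannot go beyond $G(s)$.

**Definition 3.** A statistic has *order $D$* if it equals $\sum_{|I|\le D}f_I$, where $I\subseteq\{1,\dots,n\}$ and $f_I$ is a square integrable function of $(X_i,Y_i)_{i\in I}$ and of all the reported labels. A matrix has order $D$ if its entries do.

The functions $f_I$ may be chosen with full knowledge of $q$, $\varepsilon$ and the law of $(w,A)$. The class contains all square integrable U-statistics of order $D$. It also contains all polynomials of degree $D$ in the predictors and in bounded transformations of the responses. Failure of such classes for $D$ much larger than $\log p$ is standard evidence of computational hardness (Hopkins, 2018; Brennan et al., 2021; Schramm and Wein, 2022). It is not a proof that every polynomial-time algorithm fails.

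**Assumption 3.** There are a probability measure $Q_0$ and $\eta\in(0,1)$ such that $q(\cdot\mid z)$ has a $Q_0$-density with $q(y\mid z)\ge\eta$ and $\int q(y\mid z)^2Q_0(dy)\le\eta^{-2}$ for all $y$ and $z$.

This holds for a categorical response whose class probabilities are bounded away from zero. It also holds for $Y=f(U^\top X)+N(0,\sigma^2)$ with $|f|\le b$, by taking $Q_0(dy)\propto\exp\{-(|y|+b)^2/(2\sigma^2)\}dy$.

**Theorem 2.** Let Assumptions 1–3 hold, let $s>1$ be regular, and put $S=G(s)$. Define $\bar w=E(w\mid P_Sw)$ if $\theta>0$, and $\bar w=E(w\mid P_Sw,\xi)$ if $\theta=0$. There is $c>0$ such that every sequence of estimators $\tilde P$ of order $p^c$ satisfies
$$\liminf_{p\to\infty}E\|\tilde P-P_U\|_F^2\ \ge\ d-\|E(\bar w\bar w^\top)\|_F^2,\tag{3}$$
even if the functions $f_I$ may also depend on $UP_S$. The right side is positive when $s<s^*$. Consequently, for every $s\in(1,s^*)$ there is $c>0$ such that no estimator of order $p^c$ is consistent in mean square.

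The right side of (3) is the limiting risk of an oracle that is told $UP_S$ and the reported labels but sees no observations. So the bound is attained, and once the directions of Theorem 1 are known, the sample gives a low-order estimator no further reduction in limiting risk.

The proof starts from the following inequality, in which $\mathrm{cum}$ denotes the joint cumulant.

**Lemma 2.** Let $U$ be a random parameter and let $\tau=\tau(U)$ be square integrable. Given $U$, let $O_1,\dots,O_n$ be i.i.d. with density $L_U$ relative to a probability measure $Q$, where $L_U\ge\eta$ and $\|L_U\|_{L^2(Q)}\le1/\eta$. Put
$$\kappa_m(o_1,\dots,o_m)=\mathrm{cum}\{\tau,L_U(o_1),\dots,L_U(o_m)\}.$$
Then every statistic $f$ of order $D$ in $O_1,\dots,O_n$ satisfies
$$E(f-\tau)^2\ge\mathrm{var}(\tau)-\sum_{m=1}^D(n/\eta)^m\|\kappa_m\|^2_{L^2(Q^m)}.$$

We expand $\kappa_m$ over connected diagrams. Applied along a spanning tree, conditions (C0)–(C2) force every diagram that could be large to vanish.

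## 6 Special cases

The intermediate levels disappear when the labels have fixed accuracy or are very weak. For subspaces $S$ and $F$, define
$$\mathcal E(S)=\begin{cases}\mathrm{span}\{\mu_a(u_1,\dots,u_k):u_i\in S\},&\theta=0,\\ \mathrm{span}\{\mu(u_1,\dots,u_k):u_i\in S\},&\theta\ge1/2,\end{cases}$$
$$\mathcal R_j(F)=\mathrm{span}\{\zeta_h(u_1,\dots,u_k):\text{at most }j-1\text{ of the }u_i\text{ lie outside }F\}.$$
The spans run over all $a$, $h$ and $k\ge0$.

**Proposition 1.** Let Assumptions 1 and 2 hold, with $\theta=0$ or $\theta\ge1/2$. Let $k^*$ be the least $j\ge1$ for which the iteration $S\mapsto\mathcal R_j(\mathcal E(S))$, started at $\{0\}$, reaches $\mathbb R^d$. Then $s^*=\max(1,k^*/2)$.

Hence, for every loading law, a fixed $\varepsilon>0$ gives the same exponent as correct labels, while $\varepsilon=O(p^{-1/4})$ gives the same exponent as no labels.

If $w\sim N(0,I_d)$ and there are no labels, then $\mathcal E(S)=S$ and $k^*$ is the generative leap exponent of Damian, Lee and Bruna (2025). We denote the resulting critical exponent by $s_{\rm iso}$.

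**Theorem 3.** Consider the normal group model (2), with labels as in Assumption 1 and a link satisfying Assumption 2.

(a) For $\theta=0$, $\mathcal E(S)$ is the direct sum envelope $\Pi_1S\oplus\dots\oplus\Pi_gS$. The resulting exponent $s_{\rm grp}$ does not depend on $\pi$ or $\varepsilon_0$. For every $\theta$, we have $s_{\rm grp}\le s^*\le s_{\rm iso}$.

(b) For $\theta\ge1/2$, $\mathcal E(S)$ is the direct sum envelope for the coarser grouping that merges $a$ and $b$ whenever $P_S\Pi_aP_S/\pi_a=P_S\Pi_bP_S/\pi_b$.

(c) For each link there are finitely many hyperplanes of the form $\pi_a=\lambda\pi_b$, $a\ne b$, outside which
$$s^*=s_{\rm grp}\quad\text{for all }\theta\in[0,\infty].$$

(d) Let $s>s^*$ and let $\hat P$ be as in Theorem 1. Declare predictors $j$ and $j'$ to be in the same group when $p|\hat P_{jj'}|>1/\log p$. The fraction of misclassified pairs tends to zero in probability.

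By part (c), the gain typically comes from the existence of a grouping and does not require knowing it. Once some directions have been estimated, their coordinates have different distributions in different groups, and this carries enough information about membership. The envelope vectors of Step 2 use it without forming clusters.

## 7 Examples

Let $\phi_k$ be a function with $|\phi_k|\le1/8$ whose Hermite coefficients vanish at orders $0,\dots,k-1$ but not at order $k$. A suitable polynomial times the indicator of $[-1,1]$ will do. Both examples have a binary response and satisfy Assumptions 1–3.

**Example 1: The price of mislabelling.** Take (2) with $g=d=2$. Let $e_\pm=(1,\pm1)^\top/\sqrt2$, let $k\ge3$, and let
$$q(1\mid z)=\tfrac12+\phi_1(e_+^\top z)+\phi_k(e_-^\top z).$$
Then $s_{\rm iso}=k/2$, whereas
$$s^*=\begin{cases}1,&\pi_1\ne\pi_2,\\1+(k-2)\min(\theta,1/2),&\pi_1=\pi_2.\end{cases}\tag{4}$$
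The saving from grouping is thus an arbitrarily large power of $p$. With equal groups and $\varepsilon\ge p^{-1/4}$, the critical sample size is $p\,\varepsilon^{-2(k-2)}$. This has the form of the single-index warm-start upper bound of Jones-McCormick et al. (2025), and here Theorem 2 supplies the matching lower bound.

In this example, sliced inverse regression of $Y^\circ$ on $Z$ finds only $e_+$, yet the direct sum envelope of $e_+$ is $\mathbb R^2$. An envelope can therefore be exhaustive when its input is not, contrary to the "only if" clause in Theorem 1 of Guo et al. (2015). This enlargement is the source of the saving.

**Example 2: A cascade of weak information.** Let $w\sim N(0,I_2)$, let $A$ record the sign of its first coordinate, and let
$$q(1\mid z)=\tfrac12+\phi_3(z_1)\phi_1(z_2)+\phi_3(z_2).$$
Then
$$s^*=1+\min(3\theta/2,\,1/2).\tag{5}$$
For $0<\theta<1/3$, the labels give weak information on the first index, and this yields still weaker information on the second. The second index then amplifies itself and unlocks the first. Tracking such a cascade requires the intermediate levels of the graded envelope.

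## 8 Discussion

The graded envelope reduces the value of prior structure to a calculation in $d$ dimensions. Within our model, it also shows that the alternation suggested by Guo et al. (2015) reaches the exponent below which low-order estimators fail.

The theory has limits. Predictors are independent and normal, group sizes are proportional to $p$, and label errors are random. We do not treat $n\le p$ or the critical values of $s$ themselves. The constants in the algorithm grow quickly with $K$, so it establishes feasibility and is not a practical recommendation. The lower bound covers the class in Definition 3, and we do not claim that our estimator belongs to that class. Correlated predictors and adversarial label errors are natural next cases.

## Appendix: proofs

Tensors carry the Euclidean norm. We use four standard facts.

- For standard normal $X$ and any tensor $\Theta$ of order $k$, $E\langle H_k(X),\Theta\rangle^2\le k!\|\Theta\|^2$.
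- Polynomials are dense in $L^2$ of any law on $\mathbb R^d$ that has an exponential moment.
- (Marcinkiewicz–Zygmund.) For independent centered $V_j$ and $r\ge2$, $\|\sum V_j\|_{L^r}\le \mathrm{const}\cdot(r\sum\|V_j\|_{L^r}^2)^{1/2}$.
- (Leonov and Shiryaev, 1959.) A joint cumulant of products is a sum over partitions of the factors. Each partition contributes the product of the joint cumulants of its blocks, and only partitions whose blocks connect all the products occur.

### Proof of Lemma 1

(a) Since $\mu(u)=u$, (C2) gives $G_t\subseteq F_t$. An $s'$-closed pair is $s$-closed for $s<s'$, which gives monotonicity.

Suppose $x$ is orthogonal to every $\zeta_h(u_1,\dots,u_k)$. Then, for each $h$, the Hermite expansion of $E\{h(Y^\circ)\mid Z\}$ does not involve $x^\top Z$. Assumption 2 forces $x=0$. Thus finitely many of these vectors span $\mathbb R^d$. By (C1) they lie in $G_0$ if $F_0=\mathbb R^d$. They also lie in $G_0$ for large $s$, as we see by taking every $t_i=1/2$.

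(b) Let $\Theta$ be the tensor and $V$ its range. Put $t=\sum t_i$ and $\delta=s-t-j/2>0$. By symmetry,
$$\Theta[x_1,\dots,x_{j-1}]=\Theta[P_Vx_1,\dots,P_Vx_{j-1}].\tag{6}$$
If $V\subseteq F_\tau$ with $\tau\le1/2$, then (C1) and (6) give $V\subseteq G_{\tau'}\subseteq F_{\tau'}$, where
$$\tau'=\{t+(j-1)\tau+1-s\}_+\le(\tau-\delta)_+.$$
Start at $\tau=1/2$ and iterate. ∎

### Proof of Theorem 1

Choose $s_0\in(1,s)$ with $G(s_0)=G(s)$, and put $\delta=(s-s_0)/2$. Let $\mathcal P_r$ be generated by the loadings, the labels, the starting vectors and the batches used to build $\mathcal V_r$. Means and covariances of statistics from later batches are conditional on $\mathcal P_r$.

Let $f_h(z)=\int h(y)q(dy\mid z)$. Given $U$,
$$E\{f_h(U^\top X)e^{v^\top X-\|v\|^2/2}\}=Ef_h(U^\top X+U^\top v).$$
Together with the first standard fact, this gives
$$E\hat H_{h,k}=U^{\otimes k}\zeta^\Gamma_{h,k},\qquad\mathrm{var}\langle\hat H_{h,k},\Theta\rangle=O(p^{-s})\|\Theta\|^2,\tag{7}$$
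where $\zeta^\Gamma_{h,k}$ is the $k$th derivative at $0$ of $f_h*N(0,\Gamma)$. As $f_h$ is bounded and $\Gamma\to I_d$ in probability, $\zeta^\Gamma_{h,k}=\zeta_{h,k}+o_P(1)$. In particular, $B(\mathcal V_r)$ has mean $UC_r$, where $C_r$ has columns $\zeta^\Gamma_{h,k+1}[U^\top o_1,\dots,U^\top o_k]$.

For $t\in[0,1]$, call $u$ *attained at level $t$* if, for some $r$ and all large $K$, there is a $\mathcal P_r$-measurable $v\in\mathcal V_r$ with
$$\|v\|=O_P(1),\qquad U^\top v=p^{-t/2}\{u+o_P(1)\}.$$
Call $u$ *observed at level $t$* if, for some $r_0$, all large $K$ and all $r\in[r_0,K]$, there is a $\mathcal P_r$-measurable $\beta$ with
$$\|\beta\|=O_P(p^{(s_0-1)/2}),\qquad C_r\beta=p^{-t/2}\{u+o_P(1)\}.$$
For $t<1/2$, let $F'_t$ and $G'_t$ be the sets of vectors attained and observed at level $t$, respectively. For $t\ge1/2$, set both equal to $\mathbb R^d$. These are nondecreasing families of subspaces. We show that they form an $s_0$-closed pair. Only conclusions at levels below $1/2$ need checking.

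**1. Condition (C2).** Let $u_b$ be observed at level $t_b$ through $\beta_b$, for $b=1,\dots,k$, in a common round $r$. Put $t=\sum t_b$. In batch $b$, write $B(\mathcal V_r)\beta_b=Uc_b+p^{-1/2}z_b$ with $c_b=C_r\beta_b$. By (7), the $z_b$ are independent and centered, with covariance of norm $O_P(1)$.

For any function $\varphi$ of the label, $\mathcal V_{r+1}$ contains the vector $v$ with entries
$$v_j=p^{-1/2}\varphi(\xi_j)\prod_b(w_j^\top c_b+z_{bj}).$$
Taking the conditional mean of $\|v\|^2$ shows that $\|v\|=O_P(1)$.

An entrywise product of one or more distinct $z_b$ is centered. Its covariance is the entrywise product of their covariances, whose norm is at most the product of their norms. Hence the terms containing some $z_b$ contribute $O_P(p^{-1/2})$ to $U^\top v$. Also, $p^{-1}\sum_j\varphi(\xi_j)w_j^{\otimes(k+1)}$ is within $O_P(p^{-1/2})$ of its unconditional expectation. Therefore
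$$U^\top v=E\{\varphi(\xi)w^{\otimes(k+1)}\}[c_1,\dots,c_k]+O_P(p^{-1/2}).$$
The choice $\varphi=1$ attains $\mu(u_1,\dots,u_k)$ at level $t$. For $\varphi(\xi)=1(\xi=a)-\pi_a$, we have $E\{\varphi(\xi)\mid w,A\}=\varepsilon\{1(A=a)-\pi_a\}$. When $t+\theta<1/2$, this attains $\varepsilon_0(\mu_a-\pi_a\mu)(u_1,\dots,u_k)$ at level $t+\theta$. So (C2) holds.

**2. Condition (C1) when all $t_i<1/2$.** Let $v_i$ attain $u_i$ at level $t_i$, and put $t=\sum t_i$. In every later round, $\hat H_{h,k+1}[v_1,\dots,v_k]=B(\mathcal V_r)\beta$ with $\|\beta\|=O_P(1)$, and
$$C_r\beta=p^{-t/2}\{\zeta_h(u_1,\dots,u_k)+o_P(1)\}.$$
Multiplying $\beta$ by $p^{\min(t,s_0-1)/2}$ gives level $(t+1-s_0)_+$.

**3. Condition (C1) in general.** Suppose $u_1,\dots,u_k$ have levels below $1/2$ with sum $t$, and $j\ge1$ further arguments have levels at least $1/2$. A conclusion below level $1/2$ requires $t+(j+1)/2<s_0$.

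Arrange $\zeta_{h,j+1+k}[u_1,\dots,u_k]$ as a $d\times d^j$ matrix $\Theta$. Let $M_b$ be the unfolding of $p^{t/2}\hat H_{h,j+1+k}[v_1,\dots,v_k]$ from batch $b$. By (7), $M_b=\bar M+N_b$, where
$$\bar M=U\{\Theta+o_P(1)\}(U^{\otimes j})^\top.$$
The $N_b$ are independent and centered. Viewed as vectors, they have covariance at most $\sigma^2I$, where $\sigma^2=O_P(p^{t-s})=O_P(p^{-(j+1)/2-2\delta})$.

Let $v$ attain $u$ at level $\tau\le1$. Then $M_1M_2^\top v$ has mean $p^{-\tau/2}U\{\Theta\Theta^\top u+o_P(1)\}$. The terms $N_1\bar M^\top v$ and $\bar MN_2^\top v$ have covariance of norm $O_P(\sigma^2)$. The term $N_1N_2^\top v$ has covariance of norm at most $\sigma^2E\|N_2^\top v\|^2\le\sigma^4p^j\|v\|^2$. All three bounds are $O_P(p^{-1-2\delta})$.

After multiplication by $p^{\min(\tau,\delta)/2}$, the noise has length $o_P(1)$, and its image under $U^\top$ is $o_P(p^{-1/2})$. So $\Theta\Theta^\top u$ is attained at level $(\tau-\delta)_+$.

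Every $u$ is attained at level $1$. Indeed, if $V_0$ holds $d$ of the starting vectors, then $\sqrt p\,U^\top V_0$ has independent $N(0,\Gamma)$ columns, and we may take $v=V_0(\sqrt p\,U^\top V_0)^{-1}u$. Iterating $\lceil1/\delta\rceil$ times shows that the range of $\Theta$ is attained at level $0$.

By (6), the $j$ further arguments may be replaced by their projections on this range. Part 2 now places the output in $G'_0$, because $t+1<s_0$.

**4. Conclusion.** We have shown that $G(s)=G(s_0)\subseteq G'_0$. Write $B=B(\mathcal V_K)$ and $\lambda=\sqrt{p/n}\log p$. By (7), $\|B-UC_K\|=O_P(\sqrt{p/n})$. Hence
$$\|(I-P_U)\hat P\|\le\|B-UC_K\|/\lambda=o_P(1).$$
If $\beta$ observes $u$ at level $0$, then
$$\|(I-\hat P)Uu\|\le(\lambda+\|B-UC_K\|)\|\beta\|+o_P(1)=o_P(1).$$
One $K_0$ serves for a basis of $G(s)$.

If $s>s^*$, then $F'_0=\mathbb R^d$. Apply part 2 with $t=0$ to finitely many vectors $\zeta_h(u_1,\dots,u_k)$ that span $\mathbb R^d$. It shows that the reciprocal of the $d$th singular value of $UC_K$ is $O_P(1)$. This matrix has rank at most $d$, so the perturbation bounds of Weyl and Wedin give the remaining claims. ∎

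### Proof of Lemma 2

Since $L_U\ge\eta$, we may generate the data with independent Bernoulli$(\eta)$ variables $b_i$, drawing $O_i$ from $Q$ when $b_i=1$. Put
$$R=\sum_{1\le|I|\le D}\eta^{-|I|}\kappa_{|I|}(O_I)\prod_{i\in I}b_i.$$
Because $\int L_U\,dQ=1$, the function $\kappa_m$ integrates to zero in each argument. So the summands are centered and orthogonal, and $ER^2\le\sum_m(n/\eta)^m\|\kappa_m\|^2$.

Let $|J|\le D$. Summands with $I\not\subseteq J$ are orthogonal to $f_J$. Hence
$$E(Rf_J)=\int f_J\sum_{\emptyset\ne I\subseteq J}\kappa_{|I|}(o_I)\,E\Big\{\prod_{i\in J\setminus I}L_U(o_i)\Big\}dQ^J.$$
The integrals exist because $f_J\in L^2(Q^J)$. By the moment–cumulant formula, the inner sum equals $\mathrm{cov}\{\tau,\prod_{i\in J}L_U(o_i)\}$. Thus $E(Rf)=\mathrm{cov}(\tau,f)$, and
$$E(f-\tau)^2\ge\mathrm{var}(\tau)-2\,\mathrm{cov}(R,f)+\mathrm{var}(f)\ge\mathrm{var}(\tau)-ER^2.\qquad∎$$

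### Proof of Theorem 2

Choose $s_1>s$ with $G(s_1)=S$, and let $(F,G)$ be the graded envelope at $s_1$. Put $(\varepsilon',\vartheta)=(\varepsilon,\min(\theta,1))$ if $\theta>0$, and $(\varepsilon',\vartheta)=(0,1)$ if $\theta=0$. Then $\varepsilon'^2\le p^{-\vartheta}$.

Let $\mathcal I$ be generated by all the $P_Sw_j$ and $\xi_j$, and write $E_{\mathcal I}$ for conditional expectation. The $w_j$ are independent given $\mathcal I$. Put
$$\tilde w_j=w_j-\bar w_j,\qquad\Sigma=E(\tilde w\tilde w^\top)=I-E(\bar w\bar w^\top).$$
Split $U=\bar U+\tilde U$ accordingly, and let $\Delta=\tilde U^\top\tilde U-\Sigma$. Note that $S\subseteq\ker\Sigma$.

**1. Conditional moments of the loadings.** Let $\varrho_a(w)=P(A=a\mid w)/\pi_a$. Relative to the law of $w$ given $P_Sw$, its law given also $\xi=a$ has density
$$1+\varepsilon\psi_a,\qquad\psi_a=\frac{\varrho_a(w)-E(\varrho_a\mid P_Sw)}{1-\varepsilon+\varepsilon E(\varrho_a\mid P_Sw)}.\tag{8}$$
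When $\theta>0$, $\psi_a$ is uniformly bounded for large $p$.

Let $u_i\in G_{t_i}$ and $t=\sum t_i$. Apply (C2) with any number of extra arguments from $G_0=S$, and use the density of polynomials in $P_Sw$. Almost surely,
$$E\Big(w\prod u_i^\top w\ \Big|\ P_Sw\Big)\in F_t,\qquad E\Big(w\,\varrho_a(w)\prod u_i^\top w\ \Big|\ P_Sw\Big)\in F_{t+\theta}.$$
Here and below countably many null sets suffice, by multilinearity and because each family contains finitely many subspaces. The case $k=0$ gives $\bar w\in F_0$, so
$$\ker\Sigma\subseteq\mathrm{range}(I-\Sigma)\subseteq F_0.\tag{9}$$

Now expand $\tilde w=w-\bar w$ and recall that $\tilde w\perp\ker\Sigma$. For $u_i\in G_{t_i}+\ker\Sigma$, we obtain
$$E_{\mathcal I}\Big(\tilde w_j\prod_{i=1}^k u_i^\top\tilde w_j\Big)=m^0+\varepsilon'm^1,\qquad m^0\in F_t,\quad m^1\in F_{t+\vartheta}.\tag{10}$$
For $\theta>0$, the two terms come from the two terms of (8). For $\theta=0$, we take $m^1=0$. Both terms are defined for all $u_i$ and are multilinear in them, and $m^0=0$ when $k=0$.

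The right side of (3) is $d-\|I-\Sigma\|_F^2$, which vanishes only if $\Sigma=0$. In that case (3) is trivial, and (9) and Lemma 1 give $S=\mathbb R^d$. This proves the positivity claim. The last assertion of the theorem follows from (3) at a regular exponent in $[s,s^*)$, since extra observations can be ignored. From now on $\Sigma\ne0$.

**2. Reduction to cumulants.** We have $E\|P_U-UU^\top\|_F^2\le E\|\Gamma-I\|_F^2\to0$. By exchangeability, it suffices to bound the risk of estimating $\tau=w_1^\top w_2=p(UU^\top)_{12}$ from below, uniformly over the class. By (8),
$$E\,\mathrm{var}(\tau\mid\mathcal I)\to d-\|I-\Sigma\|_F^2.$$

Let $\Omega\in\mathcal I$ be the event on which

- $\max_jE_{\mathcal I}\exp\{c_0(\|w_j\|+\|\bar w_j\|)/2\}\le p^2$;
- $\|E_{\mathcal I}\Delta\|_F\le p^{-1/2}\log p$;
- $\bar U^\top\bar U$ has the same range as $I-\Sigma$.

Markov's inequality, Chebyshev's inequality and the law of large numbers give $P(\Omega)\to1$. Hence $E(\tau^21_{\Omega^c})\to0$.

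Apply Lemma 2 given $\mathcal I$, with $Q=N(0,I_p)\otimes Q_0$ and $L_U(x,y)=q(y\mid U^\top x)$. It remains to show that, for some $c>0$ and $D=\lfloor p^c\rfloor$,
$$\sum_{m=1}^D(n/\eta)^{m/2}\|\kappa_m\|\to0\quad\text{uniformly on }\Omega.\tag{11}$$
All cumulants below are conditional on $\mathcal I$, and we work on $\Omega$.

Put $\Lambda=p^{3c}$ and $T=T_0D$, where the integer $T_0$ is chosen later. For large $p$, $\Lambda$ exceeds any fixed multiple of $TD+\log p$. The conditional $L^r$ norm of $\|w_j\|+\|\bar w_j\|$ is at most a constant times $r+\log p$. So it is at most $\Lambda$ for $r\le8(T+1)D$. For these orders, the multilinear maps $m^0$ and $m^1$ have norm $\Lambda^{O(k+1)}$, since for $\theta>0$ the density (8) is eventually at least $1/2$. In exponents of $\Lambda$, the symbol $O(\cdot)$ hides only absolute constants.

**3. Polynomial approximation.** Write $\Sigma=JJ^\top$ with $J$ of full column rank, and let $J^+$ be the pseudoinverse. Consider the Hermite expansion in $z$,
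$$q(y\mid\bar z+Jz)=\sum_k\langle a_k(y,\bar z),H_k(z)\rangle/k!.$$
Assumption 3 gives $\sum_k\int\|a_k\|^2dQ_0/k!\le\eta^{-2}$ for every $\bar z$. Put $\alpha_k=(J^{+\top})^{\otimes k}a_k$. This symmetric tensor over $\mathrm{range}\,\Sigma$ is the $k$th derivative, along that subspace, of $q(y\mid\cdot)*N(0,\Sigma)$ at $\bar z$.

Let $L^T_U$ be the sum over $k\le T$, evaluated at $\bar z=\bar U^\top x$ and $z=J^+\tilde U^\top x$. The identity
$$e^{v^\top\tilde U^\top x-v^\top\Sigma v/2}=e^{(\tilde Uv)^\top x-\|\tilde Uv\|^2/2}\,e^{v^\top\Delta v/2}$$
gives
$$L^T_U=\sum_{i+2r\le T}\frac{\langle\alpha_{i+2r}(y,\bar U^\top x),\ (\tilde U^\top)^{\otimes i}H_i(x)\otimes\Delta^{\otimes r}\rangle}{i!\,r!\,2^r}=\sum_{i+2r\le T}\Phi_{i,r}(\tilde U^{\otimes i}\otimes\Delta^{\otimes r}).\tag{12}$$
Each $\Phi_{i,r}$ is an $\mathcal I$-measurable linear map into $L^2(Q)$. Integrating first in $y$ and then in $x$ gives, with $k=i+2r$,
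$$\|\Phi_{i,r}\|\le\frac{\|J^+\|^k\sqrt{k!\,i!}}{\eta\,i!\,r!\,2^r}\le\eta^{-1}(\sqrt2\|J^+\|)^k.\tag{13}$$

We now bound $\rho_U=L_U-L^T_U$. Let $U'$ be a conditionally independent copy of $U$, and let the columns of $V$ be an orthonormal basis of $\mathrm{span}(\bar U)$. Under $Q$, the vector
$$(o,z,z')=(V^\top x,\ J^+\tilde U^\top x,\ J^+\tilde U'^\top x)$$
is $N(0,I+\Xi)$ for a matrix $\Xi$. Put $\omega=\|\Xi\|_F$.

We have $\langle\rho_U,\rho_{U'}\rangle=E\Psi(o,z,z')$, where $\Psi$ is the $Q_0$-integral of the product of the two Hermite tails. Under $N(0,I)$, $\Psi$ has $L^2$ norm at most $\eta^{-2}$. It is also orthogonal to all polynomials of degree at most $2T+1$, because each such monomial has degree at most $T$ in $z$ or in $z'$.

For $\omega\le1/2$, the density of $N(0,I+\Xi)$ relative to $N(0,I)$ is $\sum_r\langle\Xi^{\otimes r},H_{2r}\rangle/(2^rr!)$. Its $r$th term has norm at most $\omega^r$. So $|\langle\rho_U,\rho_{U'}\rangle|\le2\eta^{-2}\omega^{T+1}$.

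For any $\omega$, (12) and (13) give $\|\rho_U\|^2\le\{\mathrm{const}\cdot(1+\omega)\}^{T+1}$, and likewise for $U'$. Combining the two cases, there is a constant $c_1$ with
$$|\langle\rho_U,\rho_{U'}\rangle|\le(c_1\omega)^{T+1}.$$

The blocks of $\Xi$ are fixed linear images of $V^\top\tilde U$, $V^\top\tilde U'$, $\Delta$, $\Delta'$ and $\tilde U^\top\tilde U'$. Each is a sum over $j$ of conditionally independent terms. Their means are controlled by the definition of $\Omega$ and by $\|E_{\mathcal I}\tilde U\|_F\le\mathrm{const}\cdot\varepsilon'\Lambda$. Their fluctuations have $L^r$ norm at most $\mathrm{const}\cdot\Lambda^2\sqrt{r/p}$, by the Marcinkiewicz–Zygmund inequality. Thus, for small $c$ and $r\le2(T+1)D$,
$$\|c_1\omega\|_{L^r}\le\Lambda^3p^{-\vartheta/2}\le p^{-\vartheta/4}.$$

Define $\kappa^T_m$ like $\kappa_m$, with $L^T_U=L_U-\rho_U$ in place of $L_U$. Then $\kappa^T_m-\kappa_m$ is a combination of tensor products of moments, with total coefficient $\Lambda^{O(m)}$, and each product contains some $\rho_U$. A moment with $l$ factors $\rho_U$ and $l'$ factors $L_U$ has squared norm
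$$E_{\mathcal I}\{\langle\rho_U,\rho_{U'}\rangle^l\langle L_U,L_{U'}\rangle^{l'}\},$$
with an extra factor $\tau\tau'$ inside if it includes $\tau$. By the Cauchy–Schwarz inequality,
$$\|\kappa^T_m-\kappa_m\|\le\Lambda^{O(m)}p^{-\vartheta T/8}.$$
For $T_0$ large, these errors contribute $o(1)$ to (11).

**4. Vanishing properties of the link.** Let $u_i\in F_{t_i}$ and $t=\sum t_i+1-s_1$. We claim that for $Q$-almost every $(x,y)$, the tensors $\alpha_k=\alpha_k(y,\bar U^\top x)$ satisfy
$$\begin{aligned}&\alpha_{k+1}[u_1,\dots,u_k]\in G_t+\ker\Sigma&&\text{if }t\ge0,\\&\alpha_{k+1}[u_1,\dots,u_k]=0\ \text{ and }\ \alpha_{k+2}[u_1,\dots,u_k]=0&&\text{if }t<0.\end{aligned}\tag{14}$$

By (9), projecting $u_i$ on $\mathrm{range}\,\Sigma$ keeps it in $F_{t_i}$, so we may assume $u_i\in\mathrm{range}\,\Sigma$. Fill the one or two free slots with test vectors from $\mathrm{range}\,\Sigma$. When $t\ge0$, take the test vector orthogonal to $G_t$. When $t<0$, the test vectors are automatically orthogonal to $G_0\subseteq\ker\Sigma$. We must show that the resulting scalar $\alpha(y,\bar z)$ vanishes.

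Let $W=\mathrm{range}(I-\Sigma)$. For $\bar z\in W$, put $\varphi(\bar z)=\int h(y)\alpha(y,\bar z)Q_0(dy)$, a bounded function. The convolution $\varphi*N(0,I-\Sigma)$ is the restriction to $W$ of the derivative of $f_h*N(0,I)$ along the $u_i$ and the test vectors.

The derivatives of $f_h*N(0,I)$ at $0$ are the tensors $\zeta_{h,k}$. Extra arguments from $W\subseteq F_0$ leave $t$ unchanged. So (C1), or Lemma 1(b) with $j=2$, shows that $\varphi*N(0,I-\Sigma)$ and all its derivatives vanish at $0$.

Thus all Hermite coefficients of $\varphi$ are zero, and $\varphi=0$ almost everywhere on $W$. The functions $h$ determine signed measures, and $\bar U^\top x$ has a density on $W$ when $\Omega$ holds. This proves (14).

**5. Diagrams and their size.** Insert (12) into $\kappa^T_m$. Terms with $i=r=0$ in some argument drop out, since that argument is $\mathcal I$-measurable. Apply the Leonov–Shiryaev formula to the factors $w_1$, $w_2$, $\tilde U$ and $\Delta$.

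Each resulting term is described by a connected multigraph, which we call a diagram. Its vertices are a root for $\tau$, $m$ sample vertices for the copies of $L^T_U$, and the blocks of the partition. Each factor is an edge joining its argument to its block. Factors $\Delta$ are *matrix edges*, and the others are *vector edges*. If there are $\ell$ edges, of which $\gamma$ lie outside a spanning tree, then
$$\sum_{\text{blocks}}(\deg-1)=\gamma+m.\tag{15}$$

We have $\tilde U=p^{-1/2}\sum_je_j\tilde w_j^\top$ and $\Delta=p^{-1}\sum_j(\tilde w_j\tilde w_j^\top-\Sigma)$, where $e_j$ is the standard basis of $\mathbb R^p$. By independence, a block with $a$ factors $\tilde U$ and $b$ factors $\Delta$ has cumulant
$$p^{-a/2-b}\sum_je_j^{\otimes a}\otimes K_j,\qquad\|K_j\|\le\Lambda^{O(\deg)},$$
where $K_j$ is a joint cumulant of copies of $\tilde w_j$ and $\tilde w_j\tilde w_j^\top-\Sigma$. If the block also contains $w_1$ or $w_2$, only that value of $j$ remains. If it contains both, it vanishes. Up to a factor $\Lambda^{O(\deg)}$, the squared norm of a block is bounded as follows.

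| Block | Squared norm |
|---|---|
| contains $w_1$ or $w_2$ | $p^{-a-2b}$ |
| otherwise, $a\ge1$ | $p^{1-a-2b}$ |
| otherwise, $a=0$ and $b\ge2$ | $p^{2-2b}$ |
| a single $\Delta$ | $p^{-1}$, by the definition of $\Omega$ |

In every case the bound is at most $p^{-(\deg-1)}$, with a further factor $p^{-1}$ if $b\ge1$. We give blocks with $b\ge1$ *charge* $1$. A block consisting of $w_1$ alone or $w_2$ alone has charge $0$.

Fix a spanning tree and direct it toward the root. In any remaining block, $K_j$ is a cumulant of copies of $\tilde w_j$, because cumulants of order at least two are shift invariant. Write it as a combination of products of moments. In each product, apply (10) to the moment containing the edge to the parent. This gives $K_j=K^0_j+\varepsilon'K^1_j$, with both parts of norm $\Lambda^{O(\deg)}$. On inputs $u_i\in G_{t_i}+\ker\Sigma$ in the other slots,
$$K^0_j\text{ has output in }F_{\sum t_i},\qquad K^1_j\text{ has output in }F_{\vartheta+\sum t_i}.\tag{16}$$

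Split the diagram according to these choices. Give the choice $K^0_j$ charge $0$ and the choice $\varepsilon'K^1_j$ charge $\vartheta$. For a block consisting of one factor $\tilde U$, we have $K^0_j=0$.

Let $\chi$ be $\gamma$ plus the total charge. By (13) and (15), the value of a split diagram satisfies
$$(n/\eta)^m\|\text{value}\|^2\le\Lambda^{O(\ell)}p^{(s-1)m-\chi}.\tag{17}$$

**6. Every nonzero diagram has $\chi\ge(s_1-1)m$.** Fix the $m$ sample points outside the null set of (14), and fix the index $j$ in every block. Up to a scalar, what remains is a contraction of tensors over $\mathbb R^d$. These are the tensors $\alpha_k$ at the sample vertices, the block tensors, and the identity at the root.

Cut each edge outside the tree by summing over the standard basis. A cut vector edge hands a basis vector to each end, and we assign both level $1/2$. A cut matrix edge hands a basis matrix to each end. We assign it level $1$ at the sample end and level $0$ at the block end.

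Now contract from the leaves to the root. Each vertex other than the root sends its parent a vector or a matrix. Define the level of this message as the sum of the levels received, plus the charge at a block, or minus $s_1-1$ at a sample vertex.

If the contraction is nonzero, every message is nonzero. We claim that the following then hold.

1. All levels are nonnegative.
2. A vector received by a sample vertex at level $t$ lies in $F_t$.
3. A matrix received by a sample vertex has level at least $1$.
4. A vector received by a block at level $t$ lies in $G_t+\ker\Sigma$.

They hold on cut edges, because $F_{1/2}=G_{1/2}=\mathbb R^d$. We proceed by induction along the tree.

A block with a matrix edge has charge $1$, so its message has level at least $1$ and the claims hold. A block consisting of $w_1$ or $w_2$ alone sends level $0$ to the root. Every other block is covered by (16).

At a sample vertex, a matrix received at level $t\ge1$ is a sum of terms $u\otimes u'$ with $u,u'\in F_{t/2}=\mathbb R^d$. So (14) applies. It shows that a message of negative level would be zero, and that a vector sent at level $t\ge0$ lies in $G_t+\ker\Sigma$. This completes the induction.

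Each cut edge contributes total level $1$. The levels received by the root therefore add up to $\chi-(s_1-1)m$, which must be nonnegative.

**7. Summation.** By (15), blocks of degree at least two account for at most $2(\gamma+m)$ edges. In a nonzero diagram, all but at most two blocks of degree one have charge at least $\vartheta$. Hence
$$\ell\le2\chi/\vartheta+4m\le\{2/\vartheta+4/(s_1-1)\}\chi.$$
Also, $\chi-(s-1)m\ge\chi(s_1-s)/(s_1-1)$. So the right side of (17) is at most $\Lambda^{O(\ell)}p^{-2\delta\ell}$, where $\delta>0$ depends only on $s$, $s_1$ and $\vartheta$.

Since $m<\ell\le TD+2\le\Lambda$, there are $\Lambda^{O(\ell)}$ split diagrams with $\ell$ edges, counting all $m$. Therefore
$$\sum_{m=1}^D(n/\eta)^{m/2}\|\kappa^T_m\|\le\sum_{\ell\ge3}\big(\Lambda^{O(1)}p^{-\delta}\big)^\ell.$$
This tends to zero when $c$ is small, which proves (11). ∎

### Proof of Proposition 1

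Let $s>1$, and let $j$ be the largest integer strictly below $2s$. By (C2), (C1) and Lemma 1(b), the subspace $S=G(s)$ satisfies $\mathcal R_j(\mathcal E(S))\subseteq S$.

Conversely, let $S$ satisfy this inclusion. Set $(F_t,G_t)=(\mathcal E(S),S)$ for $t<1/2$, and let both be $\mathbb R^d$ otherwise. Conditions (C0) and (C2) are immediate. In (C1), if fewer than $j$ arguments have level at least $1/2$, the output lies in $S$. Otherwise the output level is at least $j/2+1-s\ge1/2$. So the pair is $s$-closed, and $G(s)\subseteq S$.

Thus $G(s)$ is the least subspace satisfying the inclusion. By monotonicity, it is the limit of the iteration. It equals $\mathbb R^d$ exactly when $2s>k^*$. ∎

### Proof of Theorem 3

Under (2),
$$E\{we^{u^\top w}1(A=a)\}=\Pi_au\,\exp\{\|\Pi_au\|^2/(2\pi_a)\}.\tag{18}$$
By Taylor expansion and polarization, $\mathcal E(S)$ is spanned by these vectors, $u\in S$, when $\theta=0$. When $\theta\ge1/2$, it is spanned by their sums over $a$.

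(a) The formula for $\mathcal E(S)$ follows, and it involves neither $\pi$ nor $\varepsilon_0$. A pair that is closed for $\theta$ is closed for every larger $\theta$, so $s^*$ is nondecreasing in $\theta$. At $\theta=\infty$, Proposition 1 and the inclusion $\mathcal E(S)\supseteq S$ give $s^*\le s_{\rm iso}$.

(b) Merged groups have the same exponential factor in (18). For $u$ in a dense subset of $S$, groups that are not merged have different factors. Replace such a $u$ by $\lambda u$. The functions $\lambda\mapsto e^{\lambda^2b}$ with distinct $b$ are linearly independent. So, for each merged class $\mathcal C$, the vector $\sum_{a\in\mathcal C}\Pi_au$ lies in $\mathcal E(S)$. These vectors clearly also span $\mathcal E(S)$.

(c) Let $S_0,S_1,\dots$ be the finite chain of Proposition 1 for $\theta=0$ and $j=k^*$. It does not depend on $\pi$. Exclude the hyperplanes
$$\pi_b\,\mathrm{tr}(\Pi_aP_{S_i})=\pi_a\,\mathrm{tr}(\Pi_bP_{S_i})$$
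for all $i$ and all $a\ne b$ with both traces nonzero. For the remaining $\pi$, part (b) merges groups at $S_i$ only if $\Pi_aS_i=\Pi_bS_i=\{0\}$. The iteration without labels therefore produces the same chain. So $s^*=s_{\rm grp}$ at $\theta=\infty$, and by monotonicity at every $\theta$.

(d) By Theorem 1,
$$p^{-2}\sum_{j,j'}(p\hat P_{jj'}-w_j^\top w_{j'})^2=\|\hat P-UU^\top\|_F^2=O_P(p/n+1/p).$$
So only a vanishing fraction of pairs have error above $1/\log p$. Across groups, $w_j^\top w_{j'}=0$. Within a group it has a continuous law, so $|w_j^\top w_{j'}|>2/\log p$ with probability tending to one. ∎

### Proof of (4)

The link tensors are combinations of powers of $e_+$ and of powers $e_-^{\otimes i}$ with $i\ge k$. Proposition 1 gives $s_{\rm iso}=k/2$, and (C1) gives $e_+\in G_0$. If $\pi_1\ne\pi_2$, the calculation in Theorem 3(b) gives $F_0=\mathbb R^2$, so $s^*=1$.

Let $\pi_1=\pi_2$ and $\nu=\min(\theta,1/2)$. Since $\mu_1(e_+)=(e_++e_-)/2$, we have $e_-\in F_\nu$. By (C1), $e_-\in F_t$ implies $e_-\in G_{((k-1)t+1-s)_+}$. If $s>1+(k-2)\nu$, iterating from $t=\nu$ reaches level $0$.

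If $1<s\le1+(k-2)\nu$, take $F_t=G_t=\mathrm{span}(e_+)$ for $t<\nu$, and $\mathbb R^2$ otherwise. In (C1), an output outside $\mathrm{span}(e_+)$ needs at least $k-1$ arguments of level at least $\nu$, and $(k-1)\nu+1-s\ge\nu$. Condition (C2) holds because the coordinates of $w$ are exchangeable and $\theta\ge\nu$. So the pair is $s$-closed, and $G(s)\ne\mathbb R^2$. ∎

### Proof of (5)

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and put $\sigma=s-1$. Consider an entry of a link tensor with $i$ indices equal to $1$ and $j$ equal to $2$, where $i+j\ge1$. It can be nonzero only if $i\ge3$ and $j\ge1$, or if $i=0$ and $j\ge3$. For $h$ separating the two responses, the entries of types $(3,1)$ and $(0,3)$ are nonzero.

If $\sigma>1/2$, two applications of Lemma 1(b) to tensors of order three put first $e_2$ and then $e_1$ in $G_0$.

Suppose $\sigma>3\theta/2$. Condition (C2) with $k=0$ gives $e_1\in F_\theta$. The vector $\zeta_h(e_1,e_1,e_1)$ then puts $e_2$ at level $(3\theta-\sigma)_+<\sigma$. The vector $\zeta_h(e_2,e_2)$ improves this level by the map $t\mapsto(2t-\sigma)_+$, which reaches $0$. Finally, $\zeta_h(e_2,e_1,e_1)$ improves the level of $e_1$ by the same map, starting from $\theta<\sigma$. Hence $G(s)=\mathbb R^2$.

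Conversely, put $\nu_1=\min(\theta,1/2)$ and $\nu_2=\min(3\theta/2,1/2)$, and suppose $0<\sigma\le\nu_2$. Take $F_t=G_t=\mathrm{span}\{e_a:\nu_a\le t\}$. Condition (C1) holds because
$$2\nu_1+\nu_2-\sigma\ge\nu_1,\qquad\min(3\nu_1,2\nu_2)-\sigma\ge\nu_2.$$
In (C2), an $e_2$ component of the output requires an argument $e_2$. An $e_1$ component requires an argument $e_1$ or the label. So the pair is $s$-closed, and $G(s)=\{0\}$. ∎
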